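\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{DP-FedSOFIM as Inexact Gradient Descent:\\
A Short Convergence Proof using a Residual Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DP-FedSOFIM is a differentially private federated optimizer that preconditions a
noisy gradient with a matrix built from that same gradient. Nair, Sen, Sen and
Banerjee proved that it converges linearly to a neighborhood of the minimizer.
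Their proof inverts the matrix explicitly and estimates a curvature term, a bias
term and a noise term in turn. We give a shorter proof that never computes the
inverse. The server step solves a linear system, and its distance from any vector
is at most the norm of that vector's residual in the system. Applied to the true
gradient and to zero, this fact turns the method into gradient descent with an
explicit error. We recover the theorem over its full range of parameters, with a
slightly smaller error floor. The same argument gives the Polyak--\L{}ojasiewicz
and non-convex versions, and covers the warm-started variant of the algorithm.
\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on data that stay with the clients
\citep{mcmahan2017}. The updates that clients send can still reveal those data. The
usual protection is differential privacy (DP) \citep{dwork2014}, obtained by
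clipping each per-example gradient and adding Gaussian noise \citep{abadi2016}. The
server therefore works with a gradient estimate that is both biased and noisy.

DP-FedSOFIM \citep{nair2026} preconditions this estimate $G_t$ by
$H_t=(\rho I_d+M_tM_t^\top)^{-1}$, where $M_t$ is a moving average of
$G_0,\dots,G_t$. This costs no privacy, since it only processes released
quantities, but it complicates the convergence analysis in two ways. First, $H_t$
depends on the noise in $G_t$, so the preconditioned noise need not have mean zero.
Second, that noise is unbounded, so the smallest eigenvalue of $H_t$ has no positive
deterministic lower bound.

The main theorem of \citet[Theorem~4.21]{nair2026} establishes linear convergence
to a bias-and-noise neighborhood despite these obstacles. Their argument is, to our
knowledge, the only previous proof. It derives bounds on $H_t$ from the
Sherman--Morrison formula, splits $\langle\nabla F(\theta_t),H_tG_t\rangle$ into
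three terms, and passes through a conditional and then an unconditional descent
lemma.

We work with the equation that the step satisfies. The direction $p_t=\rho H_tG_t$
solves $(I_d+M_tM_t^\top/\rho)\,p_t=G_t$, and the matrix on the left shortens no
vector. It follows at once that
\[
\|p_t-g\|\le\|G_t-g\|+\frac{\|M_t\|^2}{\rho}\,\|g\|
\qquad\text{for every }g\in\R^d .
\]
Nothing else about the preconditioner is needed. The paper contributes the
following.

\begin{itemize}
\item \textbf{A Proof without Inversion:} The inequality above replaces the
Sherman--Morrison formula, the bounds derived from it, and the three-term split.
The complete proof takes under a page and quotes no lemma of \citet{nair2026}.
\item \textbf{Full Strength:} The hypotheses, stepsize range and contraction factor
are unchanged. The additive constant is never larger, and it is smaller unless the
bias and noise bounds are both zero.
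\item \textbf{Direct Extensions:} The same lines handle Polyak--\L{}ojasiewicz (PL)
and non-convex objectives, warm-started preconditioning, and curvature matrices of
any rank.
\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:method}
describes the algorithm. Section~\ref{sec:theory} states the results and compares
the two proofs. Sections~\ref{sec:conclusion} and~\ref{sec:discussion} give
conclusions and limitations. All proofs are in Appendix~\ref{app:proofs}.

\section{Related Work}\label{sec:related}

\subsection{Preconditioners Built from the Current Gradient}

The regularized rank-one preconditioner comes from the SOFIM optimizer of
\citet{sen2024}. \citet{nair2026} brought it to private federated learning, and the
algorithm, assumptions and theorem studied here are theirs.

A preconditioner that depends on the current sample also occurs in AdaGrad and
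Adam. \citet{ward2020} and \citet{defossez2022} handle it by comparison with a
surrogate stepsize that does not depend on that sample. \citet{surendran2024} treat
biased adaptive methods in general, taking as a hypothesis a lower bound on the
expected inner product of the gradient and the step. \citet{nayak2026} remove the
dependence by changing the algorithm to use independent samples. Our argument needs
no surrogate, extra hypothesis or change of algorithm.

\subsection{Gradient Methods with Errors}

Deriving a linear rate from smoothness and gradient domination is due to
\citet{polyak1963}; see also \citet{karimi2016}. Absolute and relative gradient
errors are classical \citep{polyak1987}, and \citet{vasin2025} consider their sum.
\citet{friedlander2012} unroll a recursion for the objective gap with a squared
error term, and \citet{ajalloeian2020} analyze biased stochastic gradients under the
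PL condition. We follow this standard pattern, but those last two results do not
directly give the theorem. They take a stepsize of at most $1/L$, which the theorem
does not require. They also square the gradient error, which for our error bound
would introduce $\|M_t\|^4$. We square only the absolute part of the error.

\subsection{Residual Bounds for Linear Systems}

Bounding the error of an approximate solution by its residual is a standard device
in numerical linear algebra. The form we use is the linear case of the
nonexpansiveness of the resolvent of a monotone operator
\citep{minty1962,rockafellar1976}, and we claim no novelty for it. Our contribution
is to treat the true gradient as an approximate solution of the server's system, and
to observe that this suffices for the whole theorem.

\section{Methodology}\label{sec:method}

\subsection{Federated Learning Formulation}

Clients $i=1,\dots,n$ hold finite datasets $\mathcal D_i$. For a differentiable loss
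$\ell$, the objective is
\[
F(\theta)=\frac1n\sum_{i=1}^n\frac1{|\mathcal D_i|}
\sum_{z\in\mathcal D_i}\ell(\theta;z),\qquad\theta\in\R^d .
\]
We write $\|\cdot\|$ for the Euclidean norm and set
$\operatorname{clip}(v)=v/\max\{1,\|v\|/C_g\}$, where $C_g>0$. In round $t$, client
$i$ sums its clipped gradients, adds a fresh independent vector
$E_{i,t}\sim\mathcal N(0,(C_g\sigma_g)^2I_d/n)$, and divides by $|\mathcal D_i|$.
Averaging over clients gives
\[
G_t=h_t+\xi_t,\qquad
h_t=\frac1n\sum_{i=1}^n\frac1{|\mathcal D_i|}\sum_{z\in\mathcal D_i}
\operatorname{clip}\bigl(\nabla\ell(\theta_t;z)\bigr),\qquad
\xi_t=\frac1n\sum_{i=1}^n\frac{E_{i,t}}{|\mathcal D_i|}.
\]
Since $h_t$ is a convex combination of clipped vectors, $\|h_t\|\le C_g$.

\subsection{The Server Update as a Linear System}

Fix $\theta_0\in\R^d$, $\eta,\rho>0$ and $\beta\in[0,1)$. Starting from $M_{-1}=0$,
DP-FedSOFIM computes
\[
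M_t=\beta M_{t-1}+(1-\beta)G_t,\qquad
H_t=(\rho I_d+M_tM_t^\top)^{-1},\qquad
\theta_{t+1}=\theta_t-\eta H_tG_t .
\]
We use the parameter update in the equivalent form
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\frac\eta\rho\,p_t,\qquad
\Bigl(I_d+\frac{M_tM_t^\top}{\rho}\Bigr)p_t=G_t .
\end{equation}

\section{Convergence Analysis}\label{sec:theory}

Let $\zeta_t=h_t-\nabla F(\theta_t)$ be the clipping bias, and let $\mathcal F_t$ be
the $\sigma$-field generated by the rounds before $t$. Then $\theta_t$, $h_t$,
$\zeta_t$ and $M_{t-1}$ are $\mathcal F_t$-measurable. Inequalities between random
variables are meant almost surely.

\subsection{Assumptions}

These are the hypotheses of \citet{nair2026}, except that we keep only one
consequence of their assumption that every client objective is $L$-smooth.

\begin{assumption}[$L$-smoothness]\label{ass:smooth}
$F(\theta+u)\le F(\theta)+\langle\nabla F(\theta),u\rangle+\frac L2\|u\|^2$ for all
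$\theta,u\in\R^d$, where $L>0$.
\end{assumption}

\begin{assumption}[$\mu$-strong convexity]\label{ass:strong}
$F(\theta+u)\ge F(\theta)+\langle\nabla F(\theta),u\rangle+\frac\mu2\|u\|^2$ for all
$\theta,u\in\R^d$, where $\mu>0$.
\end{assumption}

Let $\theta^\star$ be the minimizer of $F$. Minimizing both sides of
Assumption~\ref{ass:strong} over $u$ gives the PL inequality
\begin{equation}\label{eq:pl}
\|\nabla F(\theta)\|^2\ge2\mu\bigl(F(\theta)-F(\theta^\star)\bigr)
\qquad\text{for all }\theta\in\R^d .
\end{equation}

\begin{assumption}[Bounded bias]\label{ass:bias}
$\|\zeta_t\|\le\zeta_{\max}$ for all $t$.
\end{assumption}

\begin{assumption}[Bounded noise]\label{ass:noise}
$\E[\xi_t\mid\mathcal F_t]=0$ and $\E[\|\xi_t\|^2\mid\mathcal F_t]\le d\nu^2$ for
all $t$.
\end{assumption}

\begin{assumption}[Bounded gradients along the iterates]\label{ass:grad}
$\|\nabla F(\theta_t)\|\le G_{\max}$ for all $t$.
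\end{assumption}

\subsection{A Residual Bound for the Same-Step Preconditioner}

The only lemma is deterministic, so it is unaffected by the dependence between
$M_t$ and $G_t$.

\begin{lemma}[Residual bound]\label{lem:residual}
Let $B\in\R^{d\times d}$ satisfy $\langle x,Bx\rangle\ge0$ for all $x$, and suppose
$(I_d+B)p=v$. Then
\[
\|p-g\|\le\|v-g\|+\|Bg\|\qquad\text{for every }g\in\R^d .
\]
\end{lemma}

For the system in \eqref{eq:update} we have $B=M_tM_t^\top/\rho$, so
\begin{equation}\label{eq:key}
\|p_t-g\|\le\|G_t-g\|+\frac{\|M_t\|^2}{\rho}\,\|g\|
\qquad\text{for every }g\in\R^d .
\end{equation}
The choice $g=\nabla F(\theta_t)$ bounds the error of the step, and the choice $g=0$
bounds its length.

\subsection{Convergence under Strong Convexity}

For $\tau_1,\tau_2>0$, put $\tau=\tau_1+\tau_2$ and
\[
c_\nabla=\frac1\rho-\frac\tau2,\qquad
r=1-2\mu\eta c_\nabla,\qquad
\bar M^2=C_g^2+(1-\beta)d\nu^2 .
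\]
The additive constant of \citet{nair2026} is $\Gamma$ below, and ours is $\Gamma_0$:
\begin{align*}
\Gamma&=\frac\eta{\rho^2}\Bigl(G_{\max}^2\bar M^2
+\frac{\zeta_{\max}^2}{2\tau_1}+\frac{d\nu^2}{2\tau_2}
+\frac{L\eta}2\,(C_g^2+d\nu^2)\Bigr),\\
\Gamma_0&=\frac\eta{\rho^2}\Bigl(G_{\max}^2\bar M^2
+\frac{\zeta_{\max}^2+d\nu^2}{2\tau}
+\frac{L\eta}2\,(C_g^2+d\nu^2)\Bigr).
\end{align*}
Since $\tau$ exceeds both $\tau_1$ and $\tau_2$, we have $\Gamma_0\le\Gamma$.

\begin{theorem}[Linear convergence to a neighborhood]\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:grad} hold, with $c_\nabla>0$ and
$0<\eta<1/(2\mu c_\nabla)$. Then for all $T\ge0$,
\begin{equation}\label{eq:main}
\E\bigl[F(\theta_T)-F(\theta^\star)\bigr]
\le r^T\bigl(F(\theta_0)-F(\theta^\star)\bigr)+\frac{1-r^T}{1-r}\,\Gamma_0 .
\end{equation}
\end{theorem}

The last term is at most $\frac{1-r^T}{1-r}\Gamma\le\Gamma/(2\mu\eta c_\nabla)$.
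Hence \eqref{eq:main} implies both inequalities in Theorem~4.21 of
\citet{nair2026}, for every choice of parameters allowed there.

\begin{remark}[Size of the improvement]
For fixed $\tau$, the infimum of $\zeta_{\max}^2/(2\tau_1)+d\nu^2/(2\tau_2)$ is
$(\zeta_{\max}+\sqrt{d\nu^2})^2/(2\tau)$. Against the best choice of $\tau_1$ and
$\tau_2$, we therefore gain a factor between $1$ and $2$ in this term. The gain
arises because bias and noise are never separated.
\end{remark}

\subsection{Extension to PL and Non-convex Objectives}

Strong convexity enters only through \eqref{eq:pl}, at the end of the proof. This
yields Theorems~4.29 and~4.31 of \citet{nair2026}, again with $\Gamma_0$ in place of
$\Gamma$.

\begin{corollary}[Beyond strong convexity]\label{cor:nonconvex}
Let Assumptions~\ref{ass:smooth} and \ref{ass:bias}--\ref{ass:grad} hold, with
$c_\nabla>0$.
\begin{enumerate}
\item[(a)] If $F$ has a minimizer $\theta^\star$ and satisfies \eqref{eq:pl} for
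some $\mu>0$, then \eqref{eq:main} holds whenever $0<\eta<1/(2\mu c_\nabla)$.
\item[(b)] If $F_{\inf}=\inf F$ is finite, then for all $\eta>0$ and $T\ge1$,
\[
\frac1T\sum_{t=0}^{T-1}\E\|\nabla F(\theta_t)\|^2
\le\frac{F(\theta_0)-F_{\inf}}{\eta c_\nabla T}+\frac{\Gamma_0}{\eta c_\nabla}.
\]
\end{enumerate}
\end{corollary}

\subsection{Extension to Other Server Updates}

The direction $p_t$ enters the proof only through \eqref{eq:key}, so other updates
obeying such an inequality have the same guarantees. Part~(a) below concerns the
warm start that \citet[Section~3.4]{nair2026} propose without a convergence theorem.

\begin{corollary}[Warm starts and general curvature matrices]\label{cor:variants}
Theorem~\ref{thm:main} and Corollary~\ref{cor:nonconvex} hold for each of the
following updates, with the assumptions imposed on its own iterates.
\begin{enumerate}
\item[(a)] The update
$\theta_{t+1}=\theta_t-\eta\bigl((1-\lambda_t)\rho^{-1}G_t+\lambda_tH_tG_t\bigr)$,
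for any fixed sequence $\lambda_t\in[0,1]$.
\item[(b)] The update $\theta_{t+1}=\theta_t-\eta(\rho I_d+K_t)^{-1}G_t$, where $K_t$
is a measurable function of $G_0,\dots,G_t$ with $\langle x,K_tx\rangle\ge0$ for all
$x$ and $\E\|K_t\|_{\mathrm{op}}\le\kappa$ for all $t$. Here $\kappa$ replaces
$\bar M^2$ in $\Gamma_0$.
\end{enumerate}
\end{corollary}

\subsection{Comparison with the Existing Proof}

Table~\ref{tab:compare} shows what is removed and what is kept. Two ideas are taken
from \citet{nair2026}. One is to control the dependence between $H_t$ and $G_t$ by
estimates valid for every realization of the noise. The other is the second-moment
argument for $G_t$ and $M_t$, which we reprove in full.

\begin{table}[ht]
\centering\small
\caption{The two proofs. Lemma numbers in the middle column refer to
\citet{nair2026}.}\label{tab:compare}
\begin{tabularx}{\textwidth}{lXX}
\toprule
Task & Existing proof & This paper\\
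\midrule
Preconditioner
& Sherman--Morrison formula, an operator bound, and a lower bound on a quadratic
form (Lemmas~4.14 and~4.16)
& One inequality, Lemma~\ref{lem:residual}\\
\addlinespace
Descent
& Curvature, bias and noise terms bounded separately, with two Young inequalities
(Lemma~4.16, six steps)
& One chain of inequalities, \eqref{eq:descent}, with one Young inequality\\
\addlinespace
Expected objective
& Conditional descent, then unconditional descent (Lemmas~4.16 and~4.17)
& One expectation, after unrolling\\
\addlinespace
Second moments
& Lemmas~4.11 and~4.12
& The same argument, from \eqref{eq:orth}\\
\bottomrule
\end{tabularx}
\end{table}

\section{Conclusion}\label{sec:conclusion}

DP-FedSOFIM is gradient descent with stepsize $\eta/\rho$, an absolute gradient
error of at most $\|\zeta_t+\xi_t\|$, and a further relative error of at most
$\|M_t\|^2/\rho$. This description follows from the linear system that defines the
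step, and it gives the convergence theorem at full strength. The Sherman--Morrison
formula makes the algorithm cheap to run, but the analysis does not need it.

\section{Discussion and Future Work}\label{sec:discussion}

We have addressed only convergence. The privacy guarantee in \citet{nair2026} is
already a direct application of post-processing, and we leave it as it is.

Our bound shares two limitations with the original. The floor remains positive when
$\zeta_{\max}=\nu=0$. In addition, the curvature matrix appears only as a cost:
by Corollary~\ref{cor:variants}(b), any positive semidefinite matrix obeying the
same bound on its expected norm gets the same guarantee. A proof that the
preconditioner speeds up training would need further information, such as a relation
between $M_t$ and the Hessian of $F$.

\newpage
\appendix
\section{Proofs of the Lemma and the Main Results}\label{app:proofs}

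\begin{proof}[Proof of Lemma~\ref{lem:residual}]
The vector $w=p-g$ satisfies $w+Bw=(v-g)-Bg$. Hence
\[
\|w\|^2\le\langle w,w+Bw\rangle\le\|w\|\bigl(\|v-g\|+\|Bg\|\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: descent along every path.}
Write $g_t=\nabla F(\theta_t)$. Then
\begin{align}
F(\theta_{t+1})-F(\theta_t)
&\le-\frac\eta\rho\|g_t\|^2+\frac\eta\rho\|g_t\|\,\|p_t-g_t\|
+\frac{L\eta^2}{2\rho^2}\|p_t\|^2\notag\\
&\le-\frac\eta\rho\|g_t\|^2+\frac\eta\rho\|g_t\|\,\|G_t-g_t\|
+\frac{\eta G_{\max}^2}{\rho^2}\|M_t\|^2
+\frac{L\eta^2}{2\rho^2}\|G_t\|^2\notag\\
&\le-\eta c_\nabla\|g_t\|^2
+\underbrace{\frac\eta{\rho^2}\Bigl(G_{\max}^2\|M_t\|^2
+\frac{\|G_t-g_t\|^2}{2\tau}+\frac{L\eta}2\|G_t\|^2\Bigr)}_{=:X_t}.
\label{eq:descent}
\end{align}
The first line is smoothness, with Cauchy--Schwarz applied to
$\langle g_t,p_t-g_t\rangle$. The second is \eqref{eq:key} at $g=g_t$ and at $g=0$,
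together with $\|g_t\|\le G_{\max}$. The third is Young's inequality
$xy\le\tau x^2/2+y^2/(2\tau)$ with $x=\|g_t\|$ and $y=\|G_t-g_t\|/\rho$.

Let $\Delta_t=F(\theta_t)-F(\theta^\star)$. As $c_\nabla>0$, inequalities
\eqref{eq:pl} and \eqref{eq:descent} give $\Delta_{t+1}\le r\Delta_t+X_t$. As
$0<r<1$, this unrolls to
\[
\Delta_T\le r^T\Delta_0+\sum_{t=0}^{T-1}r^{T-1-t}X_t .
\]
Taking expectations proves \eqref{eq:main} once we show that $\E X_t\le\Gamma_0$.

\medskip\noindent
\textbf{Step 2: the mean of $X_t$.}
If $a$ is a square-integrable $\mathcal F_t$-measurable vector, then
$\E\langle a,\xi_t\rangle=0$ by Assumption~\ref{ass:noise}. So for any constant $s$,
\begin{equation}\label{eq:orth}
\E\|a+s\xi_t\|^2\le\E\|a\|^2+s^2d\nu^2 .
\end{equation}
All three vectors in $X_t$ have this form:
\[
G_t-g_t=\zeta_t+\xi_t,\qquad G_t=h_t+\xi_t,\qquad
M_t=\bigl(\beta M_{t-1}+(1-\beta)h_t\bigr)+(1-\beta)\xi_t .
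\]
Therefore $\E\|G_t-g_t\|^2\le\zeta_{\max}^2+d\nu^2$ and
$\E\|G_t\|^2\le C_g^2+d\nu^2$. By convexity of $\|\cdot\|^2$, we also have
\[
\E\|M_t\|^2\le\beta\,\E\|M_{t-1}\|^2+(1-\beta)C_g^2+(1-\beta)^2d\nu^2
=\beta\,\E\|M_{t-1}\|^2+(1-\beta)\bar M^2,
\]
so $\E\|M_t\|^2\le\bar M^2$ by induction from $M_{-1}=0$. These three bounds give
$\E X_t\le\Gamma_0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonconvex}]
The preceding proof used Assumption~\ref{ass:strong} only through \eqref{eq:pl},
which gives (a). For (b), note that \eqref{eq:descent} and Step~2 use neither
\eqref{eq:pl} nor the upper bound on $\eta$. Summing \eqref{eq:descent} over $t<T$
gives
\[
\eta c_\nabla\sum_{t=0}^{T-1}\|g_t\|^2\le F(\theta_0)-F_{\inf}+\sum_{t=0}^{T-1}X_t .
\]
Take expectations and divide by $\eta c_\nabla T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:variants}]
(a) The update is $\theta_{t+1}=\theta_t-(\eta/\rho)\tilde p_t$, where
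$\tilde p_t=(1-\lambda_t)G_t+\lambda_tp_t$. For each $g$, inequality \eqref{eq:key}
places $p_t$ in a ball centered at $g$ that also contains $G_t$. That ball contains
$\tilde p_t$ by convexity. So $\tilde p_t$ satisfies \eqref{eq:key}, and the two
preceding proofs apply unchanged.

(b) The matrix $\rho I_d+K_t$ is invertible because
$\langle x,(\rho I_d+K_t)x\rangle\ge\rho\|x\|^2$. Put
$p_t=\rho(\rho I_d+K_t)^{-1}G_t$. Lemma~\ref{lem:residual} with $B=K_t/\rho$ gives
\eqref{eq:key}, and hence \eqref{eq:descent}, with $\|K_t\|_{\mathrm{op}}$ in place
of $\|M_t\|^2$. In Step~2, use $\E\|K_t\|_{\mathrm{op}}\le\kappa$ in place of the
bound on $\E\|M_t\|^2$.
\end{proof}

\end{document}
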